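# Competitive and No-Regret Caching in Constant Expected Amortized Time for Arbitrary Sizes and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization has recently brought no-regret caching down to constant amortized time per request. We show that it can do the same for the optimal competitive ratio. We introduce Quantized Marking (qMark), a randomized policy for objects of arbitrary sizes and costs that stores whole objects and never exceeds the cache capacity. Against an oblivious adversary, qMark is $O(\log k)$-competitive, where $k$ is the capacity divided by the smallest object size. This ratio is optimal up to a constant factor. On a word RAM with $B$-bit inputs, qMark serves $T$ requests in expected time $O(T+B^3)$, whereas the published algorithms with this ratio take polynomial time per request. When misses may bypass the cache and a miss costs at most a write, we combine qMark with quantized Online Gradient Descent (qOGD) within the same time bound. The combination is $O(\log k)$-competitive and inherits the dynamic regret bound of qOGD, up to terms of the order of the static regret under the usual tuning. Like qOGD, it is either fractional and always feasible, or integral and feasible in expectation.

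**Keywords:** Caching, Competitive analysis, Online learning, Quantization, Online rounding

## 1. Introduction

A cache must decide at every request which objects deserve its limited space. In web and storage systems, objects differ by orders of magnitude both in size and in retrieval cost, and the decision must take only a few operations. One would like a policy that meets this budget and has the best guarantees that theory offers.

These guarantees come in two kinds. A regret bound is additive, and is informative when the comparator changes slowly. A competitive ratio is multiplicative, and holds against every comparator, including the offline optimum. The two are incompatible in some online problems [2], although they can be combined for paging in polynomial time [11].

Pinillo Esquivel, Alouf, Carra and Neglia [20] showed that regret guarantees fit within a constant time budget. Their policy, qOGD, keeps integer counters and replaces the exact projection of gradient descent with a relaxed one. No comparable result has been published for competitive analysis with heterogeneous objects. The fast policies, such as Greedy-Dual-Size [7, 23], are only $k$-competitive. The optimal ratio $O(\log k)$ is reached by primal–dual algorithms [3, 4, 1] that maintain a fractional solution and a distribution over cache states. To our knowledge, no constant-time policy with this ratio was known even for equal sizes and arbitrary costs.

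We show that the optimal ratio, too, can be achieved in constant time. The paper makes three contributions.

- **Optimal Ratio in Constant Time:** qMark is $O(\log k)$-competitive against an oblivious adversary, for arbitrary sizes and costs and under a hard capacity constraint. It takes constant expected amortized time on a word RAM, after $O(B^3)$ setup time for $B$-bit inputs. It keeps metadata for only $O(k/\log k+B^2)$ uncached objects (Theorem 2).
- **Stable Rounding:** We round fractional eviction masses to integer quotas that always free enough space. The rounding loses a constant factor in cost, and a victim can be found in constant expected time (Theorem 1 and Section 4.3).
- **Both Guarantees at Once:** In the model of [20], with writes priced at least as high as misses, one constant-time policy is both $O(\log k)$-competitive and no-regret (Theorem 3). Its feasibility guarantees are those of qOGD. This step uses a known way of combining policies [5, 11].

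The results are theoretical. The constants are large, and we report no experiments.

Section 2 presents the model and earlier work. Section 3 develops the rounding, Section 4 defines and analyzes qMark, and Section 5 adds the regret guarantee. Sections 6 and 7 discuss extensions and conclude.

## 2. Background and Motivation

Logarithms are in base two. We write $O^\dagger(\cdot)$ for amortized time per request. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $N,T,C$ | Catalog size, horizon, capacity | $i_a,j_a$ | Size and cost index of class $a$ |
| $s_n,c_n$ | Size and write cost of object $n$ | $O_a,Y_a$ | Old and young objects of class $a$ |
| $r_t,m_t$ | Request and miss cost in round $t$ | $e_a,\mu_a,q_a$ | Counter, mass, quota |
| $k$ | $C/s_{\min}$ | $D$ | Tracked volume minus $C$ |
| $B$ | Bits per input number | $L,H,G$ | Parameters of qMark |

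### 2.1. Problem formulation

Object $n\in[N]$ has an integer size $s_n\in[s_{\min},C]$ and an integer write cost $c_n\ge1$, both revealed with its requests. The bound $s_{\min}\ge 1$ is known, and $k=C/s_{\min}\ge2$. The request sequence is fixed in advance.

The cache starts round $t$ with a set $S_t$ of total size at most $C$, where $S_1=\emptyset$. After seeing $r_t$, the policy chooses $S_{t+1}$.

**Definition 1 (Cost).** The cost of a policy $\mathcal A$ is
$$\operatorname{cost}(\mathcal A)=\mathbb E\sum_{t=1}^T\Big(m_t\mathbf 1\{r_t\notin S_t\}+\sum_{n\in S_{t+1}\setminus S_t}c_n\Big).$$

We treat two settings together.

- With **mandatory admission**, $m_t=0$ and $r_t\in S_{t+1}$ is required. This is the classical generalized caching problem [4, 1].
- With **optional admission**, there is no such requirement, and each request comes with an arbitrary integer miss cost $m_t\in[0,c_{r_t}]$. This is the model of [20], with utility weights $w_t=m_t/s_{r_t}$ and a price on insertions.

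**Definition 2 (Competitive ratio).** Let OPT be the least cost of a feasible sequence of sets chosen in hindsight. A policy $\mathcal A$ is $\rho$-competitive if $\operatorname{cost}(\mathcal A)\le\rho\cdot\mathrm{OPT}+\rho_0$ on every request sequence, where $\rho_0$ does not depend on the sequence.

Identifiers, sizes, costs and $C$ are less than $2^B$, where $B\ge2$. We use the word RAM model. Arithmetic (including multiplication and division), shifts and Boolean operations on $O(B)$-bit numbers take constant time, as does drawing a random word. The most significant bit of a word can then be found in constant time [14].

### 2.2. Competitive caching

For uniform sizes and costs, randomized marking is $O(\log k)$-competitive, and no policy does asymptotically better [13]. Fast implementations are known in this case, even with the exact optimal ratio [6].

Bansal, Buchbinder and Naor obtained the ratio $O(\log k)$ for arbitrary costs [3]. Using knapsack-cover inequalities [8], they obtained $O(\log^2k)$ for arbitrary sizes and costs [4]. Adamaszek, Czumaj, Englert and Räcke [1] improved the latter to $O(\log k)$. Epstein et al. [12] studied optional admission.

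Recent work addresses running time. Coester and Cosson [10] extend a discretization idea of [1] to obtain polynomial time for $k$-server. Naor et al. [18] round fractional caches with uniform sizes and costs in logarithmic update time, losing a factor $O(\log k)$.

### 2.3. No-regret caching

A fractional cache state belongs to $\mathcal Y=\{\boldsymbol y:\boldsymbol 0\le\boldsymbol y\le\boldsymbol s,\ \sum_ny_n\le C\}$. In round $t$ it pays the miss cost $w_t(s_{r_t}-y_{t,r_t})$ and the write cost $\sum_n(c_n/s_n)(y_{t+1,n}-y_{t,n})^+$. Gradient descent was applied to this problem in [19] and accelerated in [9, 20]. We use the following result only in Section 5.

**Proposition 1 (qOGD; [20, Theorems 3–6]).** *For any granularity $\varepsilon>0$ and step size $\eta>0$, qOGD starts empty, stays in $\mathcal Y$, and increases only the requested component. It runs in time $O(T+\sum_t\eta w_t/\varepsilon)$ and inserts at most $2\eta\sum_tw_t$ units of data in expectation. Its expected miss cost exceeds that of any sequence $\boldsymbol z_1,\dots,\boldsymbol z_T\in\mathcal Y$ by at most*
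$$\mathcal R(\boldsymbol z)=\frac{\|\boldsymbol z_T\|^2}{2\eta}+\frac1\eta\sum_{t<T}\max_{\boldsymbol y\in\mathcal Y}\langle(\boldsymbol z_t-\boldsymbol z_{t+1})^+,\boldsymbol y+\varepsilon\mathbf 1\rangle+\frac\eta2\sum_tw_t^2+\varepsilon\sum_t\Big(w_t+\frac{\varepsilon}{8\eta}\Big).$$

### 2.4. Motivation

**Table 2: Guarantees of caching policies.** Regret is static regret for unit sizes and costs. A dash means that no guarantee is claimed. Our running times are expectations and exclude setup.

| Policy | Sizes and costs | Ratio | Regret | Time/request | Capacity |
|---|---|---|---|---|---|
| Marking [13] | uniform | $O(\log k)$ | – | $O^\dagger(1)$ | hard |
| Greedy-Dual-Size [7, 23] | arbitrary | $k$ | – | $O^\dagger(\log k)$ | hard |
| Primal–dual [1] | arbitrary | $O(\log k)$ | – | polynomial | hard |
| Daniely–Mansour [11] | uniform | $O(\log k)$ | $O(C\sqrt{T\log(NT)})$ | polynomial | hard |
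| qOGD [20] | arbitrary | – | $O(\sqrt{CT})$ | $O^\dagger(1)$ | fractional or in expectation |
| **qMark, §4** | arbitrary | $O(\log k)$ | – | $O^\dagger(1)$ | hard |
| **Hybrid, §5** | arbitrary | $O(\log k)$ | $O(\sqrt{CT})$ | $O^\dagger(1)$ | fractional or in expectation |

Two obstacles keep the primal–dual algorithms in Table 2 from running in constant time.

The first is aging. The eviction probability of an object grows from about $1/k$ to $1$. Even when rounded to powers of two, it can change $\log k$ times between two requests for that object.

The second is rounding. Independent rounding violates the capacity, and with heterogeneous sizes no feasible rounding preserves all marginals [20, Appendix A]. A victim must be chosen in coordination with objects of other sizes and costs, without the time to examine them.

## 3. Beyond Marginal-Preserving Rounding: Stable Eviction Quotas

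We start with the second obstacle. The *class* of object $n$ is the pair $a=(i_a,j_a)=(\lfloor\log s_n\rfloor,\lfloor\log c_n\rfloor)$. There are $B^2$ classes. Let $G$ be the least power of two with $G\ge B^2$.

A *mass vector* gives each class a number $\mu_a$ that is either zero or a power of two at least $1/G$. The mass stands for a fractional number of objects to evict. We round it to an integer quota using two sampling rules. Their randomness is drawn once and reused for all mass vectors.

The first rule serves to free space with many small objects. It is Madow's systematic sampling [17], applied in cost order as in the rounding of [3].

**Definition 3 (Systematic rule).** Draw $\theta$ uniformly from $\{0,1/G,\dots,1-1/G\}$. For each size index $i$, take the classes with $i_a=i$ and $\mu_a<1$, in decreasing order of $j_a$. Place them consecutively on $[0,\infty)$ as half-open intervals of length $\mu_a$, and let $F_i$ be their total length. Set $I_a=1$ if class $a$ has an interval that meets $\theta+\mathbb Z$, and $I_a=0$ otherwise.

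The second rule serves to free space with one large object. Which objects count as large changes from one request to the next, so the rule must handle all size thresholds at once.

Write $b\prec a$ if $j_b>j_a$, or if $j_b=j_a$ and $i_b>i_a$. For each integer $d\ge0$, put
$$\nu_a=\min\{\mu_a,1\},\qquad M(d)=\sum_{a:\,i_a\ge d}\nu_a,\qquad u_a(d)=\Big(1-\sum_{b\prec a,\ i_b\ge d}\nu_b\Big)^+.$$

**Definition 4 (Sequential rule).** Independently for each class, let $\xi_a$ be the minimum of three independent uniform variables on $(0,1]$. Class $a$ *fires at $d$* if
$$i_a\ge d,\qquad \nu_a>0,\qquad \xi_a\,u_a(d)\le\nu_a .$$
Set $J_a=1$ if, for some $d$, class $a$ is the first in the order $\prec$ to fire at $d$. Otherwise set $J_a=0$.

The *quota* of class $a$ is $q_a=\max\{\lfloor\mu_a\rfloor,I_a,J_a\}$. It is at most $\max\{1,\mu_a\}$, and it is zero when $\mu_a=0$.

**Theorem 1 (Properties of the quotas).** *For every mass vector, the following hold.*

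1. *Coverage: for each $i$, the points $\theta,\theta+1,\dots,\theta+\lfloor F_i\rfloor-1$ lie in the intervals of distinct classes of size index $i$. If $M(d)\ge1$, some class fires at $d$.*
2. *Bounded marginals: $\mathbb E[q_a]\le6\mu_a$.*
3. *Stability: if a second mass vector $\mu'$, with quotas $q'$, differs from $\mu$ only in class $b$, then*
$$\mathbb E\sum_a2^{j_a}|q_a-q'_a|\le118\cdot2^{j_b}|\mu_b-\mu_b'|.$$

*Sketch of the proof.* The factor $1/u_a(d)$ forces a class to fire before one unit of mass has been scanned. This factor is unbounded, but the scan reaches class $a$ only with probability $u_a(d)^3$. These events are nested in $d$, so taking a union over thresholds costs only a constant factor. A change of mass affects only classes of equal or lower cost index, whose weights decrease geometrically. Appendix A gives the full proof. □

## 4. Our Algorithm: Quantized Marking (qMark)

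This section proves our main result.

**Theorem 2 (Guarantees of qMark).** *In the model of Section 2.1, with either mandatory or optional admission, qMark has the following properties on every fixed request sequence.*

1. *Every cache state is integral and feasible.*
2. *$\operatorname{cost}(\mathrm{qMark})\le O(\log k)\cdot\mathrm{OPT}$, with an absolute implied constant.*
3. *The expected total running time is $O(T+B^3)$.*
4. *The memory is $O(k+B^3)$ words, and only $O(k/\log k+B^2)$ uncached objects have metadata.*

qMark has two layers. An aging process maintains a mass vector (Section 4.1). When space is needed, the cache evicts objects within the corresponding quotas (Section 4.2).

As in qOGD, the state consists of integer counters, updates stop at a relaxed feasibility condition, and their work is charged to requests. We also borrow two generations of objects from marking [13], multiplicative aging with truncated sizes from [4], and sampling inversely to cost from [21, 16].

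### 4.1. Quantized aging

Let $L=\lceil\log k\rceil+2$, and let $H$ be the least power of two with $H\ge32L$. At most $L$ size indices occur, and $L+H=O(\log k)$.

Each class $a$ has a list $O_a$ of *old* objects, a list $Y_a$ of *young* objects, and one counter $e_a\in\{0,\dots,L\}$. Initially the lists are empty and the counters are zero. We use two operations.

- Restart$(a)$ sets $O_a\leftarrow Y_a$, $Y_a\leftarrow\emptyset$ and $e_a\leftarrow0$.
- List$(n)$ adds $n$ to the young list of its class $a$, and calls Restart$(a)$ if $O_a$ is empty.

We also call Restart$(a)$ whenever $O_a$ becomes empty. Hence every nonempty class has old objects. A *phase* of a class runs from a restart that leaves $O_a$ nonempty to the next restart.

All old objects of class $a$ share the eviction fraction
$$x_a=2^{e_a-L}/H .$$
If $e_a>0$ and $x_a|O_a|\ge1/G$, let $\mu_a$ be the largest power of two not exceeding $x_a|O_a|$. Otherwise let $\mu_a=0$. In all cases,
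$$\mu_a\le x_a|O_a|\le2\mu_a+1/G+2^{-L}|O_a|.\tag{1}$$

An object is *tracked* if it is on a list or is the request being processed. Let $D$ be the total size of the tracked objects minus $C$. When $D>0$, put $d=\lceil\log D\rceil$, and call a class *large* if $i_a\ge d$. Finally, let
$$V=\sum_i2^i\lfloor F_i\rfloor+\sum_a2^{i_a}\lfloor\mu_a\rfloor .$$

**Definition 5 (Covered state).** The state is *covered* if $D\le0$, or $V\ge2D$, or $M(d)\ge1$.

While the state is not covered, we age one random class at a time. We call such a step a *tick*. For each nonempty class, define
$$\alpha_a=\min\{1,2^{i_a-d}\},\qquad \lambda_a=\begin{cases}\alpha_a2^{-j_a}&\text{if }e_a<L,\\ \alpha_a2^{-j_a}/H&\text{if }e_a=L.\end{cases}$$
Let $\Lambda=\sum_a\lambda_a$. Appendix B computes from the state an estimate $\hat\Lambda\in[\Lambda,2\Lambda]$. A class is *fast* if $\lambda_a\ge\hat\Lambda/H$, so at most $H$ classes are fast.

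**Algorithm 1: Tick**

1. Draw a nonempty class $a$ with probability $\lambda_a/\Lambda$.
2. If $e_a=L$, the objects of $O_a$ *expire* and are no longer tracked. Call Restart$(a)$.
3. Otherwise, if $a$ is fast, set $e_a\leftarrow\max\{e_a+1,\ L-\lfloor\log|O_a|\rfloor\}$.
4. Otherwise, set $e_a\leftarrow e_a+1$.

Two shortcuts remove the logarithmic number of updates. Line 3 skips the counter values at which a fast class has negligible mass. Line 2 takes the eviction fraction from $1/H$ to $1$ in one step, and compensates by being drawn $H$ times less often.

Algorithm 2 gives the whole policy. Objects held in the cache are called *resident*. Line 6 is explained in Section 4.2 and has no effect on the aging process.

**Algorithm 2: qMark, round $t$**

1. If admission is optional, ignore the request and end the round with probability $1-m_t/c_{r_t}$.
2. If $r_t$ is not resident, *fetch* it, making it tentatively resident.
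3. If $r_t$ is on a list, remove it. If this empties $O_a$ for its class $a$, call Restart$(a)$.
4. If admission is optional, call List$(r_t)$.
5. While the state is not covered, run Tick and evict any resident objects that expire.
6. While the resident volume exceeds $C$, evict an old object from a class that is below its quota.
7. If admission is mandatory, call List$(r_t)$.

The objects that are resident at the end of the round form $S_{t+1}$.

**Lemma 1 (Number of ticks).** *The number of ticks is at most $(L+1)T$, and its expectation is at most $8T/3$.*

*Proof.* Let $n_0\ge1$ denote the size of $O_a$ at the start of a phase. Each round lists at most one object, and each listing makes an object old at most once. The values $n_0$ therefore sum to at most $T$. A phase has at most $L+1$ ticks, which proves the first claim.

The first tick of a phase at which the class is fast either ends the phase or leaves $e_a\ge L-\log n_0$. The phase thus has at most $\log n_0+2\le2n_0$ ticks at which the class is fast. There are at most $2T$ such ticks overall.

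Every $\lambda_a$ is a power of two. Given $i_a$ and whether $e_a=L$, the value $\lambda_a$ determines $j_a$. Hence at most $2L$ classes share any one value. By a geometric sum, the classes that are not fast have total weight at most $4L\hat\Lambda/H\le\Lambda/4$. Each tick therefore draws a fast class with conditional probability at least $3/4$, and the second claim follows. □

**Lemma 2 (Uncovered states have little mass).** *If the state is not covered, then $\sum_a\alpha_ax_a|O_a|\le10$.*

*Proof.* Since $M(d)<1$, the large classes have total mass less than $1$. For the other classes,
$$\sum_{a:\,i_a<d}2^{i_a}\mu_a\le V+\sum_{i<d}2^i<2D+2^d\le3\cdot2^d .$$
Thus $\sum_a\alpha_a\mu_a<4$.

An object $n$ of class $a$ satisfies $\alpha_a\le\min\{1,s_n/D\}\le s_n/\max\{D,s_{\min}\}$. The tracked volume is $C+D$, so $\sum_a\alpha_a|O_a|\le k+1\le2^L$. By (1), the sum in the statement is at most $8+1+1$. □

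Define the *charge* of a tick on class $a$ as $2^{j_a}|O_a|x'$. Here $|O_a|$ is taken before the tick, and $x'$ is the new value of $x_a$, or $1$ if the objects expire. Let $Q$ be the total charge.

**Lemma 3 (Total charge).** $\mathbb E[Q]\le176(L+H)\cdot\mathrm{OPT}$.

*Proof.* We first bound the expected charge of one tick. If $e_a=L$, then $\lambda_a$ times the charge is $\alpha_a|O_a|/H=\alpha_ax_a|O_a|$. If $e_a<L$, then either $x'=2x_a$, or the class is fast and $x'|O_a|\le2/H$. By Lemma 2, the conditional expected charge is at most
$$\frac1\Lambda\Big(2\sum_a\alpha_ax_a|O_a|+H\cdot\frac2H\Big)\le\frac{22}\Lambda.\tag{2}$$

Give each old object of class $a$ the *life* $L-e_a+H$, and each young object the life $2L-e_a+2H$. Lives are positive and at most $2(L+H)$, and a restart never increases them.

A tick with $e_a<L$ lowers every life in class $a$ by at least $1$. A tick with $e_a=L$ lowers each by exactly $H$, if expired objects are given life zero. So in either case, a tick lowers the life of each object of class $a$ by at least $\alpha_a2^{-j_a}/\Lambda$ in expectation.

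Fix an optimal sequence $(S_t^*)$. Let $\Phi$ be the sum, over the listed objects that this comparator does not hold, of $2^{j_a}$ times their life. In a round that is not ignored, regard the comparator as holding $S_t^*\cup\{r_t\}$ during Lines 2–4, and $S_{t+1}^*$ afterwards.

Then $\Phi$ increases only when the comparator drops an object $n$, and by at most $2(L+H)c_n$. There are two kinds of drops.

- Objects in $S_t^*\setminus S_{t+1}^*$ were written earlier, so their costs sum to at most the comparator's write cost.
- With optional admission, $r_t\notin S_t^*$ may be dropped if the round is not ignored. The expected cost of this drop is at most $(m_t/c_{r_t})c_{r_t}=m_t$, which the comparator pays as a miss.

The expected total increase of $\Phi$ is therefore at most $2(L+H)\cdot\mathrm{OPT}$.

At every tick, the listed objects outside $S_{t+1}^*$ have total size at least $D$. Indeed, the only tracked object that can be unlisted is $r_t$ under mandatory admission, and it belongs to $S_{t+1}^*$. Hence the numbers $\min\{1,s_n/D\}$ of these objects sum to at least $1$.

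Since $2^{i_a}>s_n/2$ and $2^d<2D$, we have $\alpha_a\ge\frac14\min\{1,s_n/D\}$. Each tick thus lowers $\Phi$ by at least $1/(4\Lambda)$ in conditional expectation.

By (2), the expected charge of a tick is at most $88$ times this decrease. The number of ticks is bounded, and $\Phi$ starts at zero and stays nonnegative. Summing over ticks proves the lemma. □

### 4.2. Integral qMark

We now specify Line 6. At every restart, shuffle the new list $O_a$ uniformly at random. A tracked object that is not resident is a *ghost*. Let $g_a$ be the number of ghosts in class $a$.

Line 6 selects a class with $g_a<q_a$ and evicts the first resident object of $O_a$. That object stays on the list as a ghost. Young objects are always resident, and the ghosts of a class form a prefix of $O_a$. By (1), $q_a\le|O_a|$, so the object to evict exists.

**Lemma 4 (Feasibility).** *Suppose that the state is covered and the resident volume exceeds $C$. Then at least one of the following holds.*

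- *(a) $M(d)\ge1$. The first class to fire at $d$ has $g_a=0<q_a$, and one eviction from it restores feasibility.*
- *(b) Some class has $g_a<\lfloor\mu_a\rfloor$.*
- *(c) Some size index $i$ has $\lfloor F_i\rfloor>2\sum_{a:\,i_a=i,\ \mu_a<1}g_a$. More than half of the points $\theta,\dots,\theta+\lfloor F_i\rfloor-1$ then select a class with $g_a=0<q_a$.*

*Proof.* The resident volume is $C+D$ minus the ghost volume. So the ghost volume is less than $D$, and $D>0$.

Every object of a large class has size at least $2^d\ge D$. No such object is a ghost, and evicting one is enough. If $M(d)\ge1$, item 1 of Theorem 1 gives (a).

Otherwise $V\ge2D$. If the inequalities in (b) and (c) failed for all classes and indices, then $V\le2\sum_a2^{i_a}g_a<2D$, a contradiction. The last statement of (c) holds because the points select distinct classes. □

**Lemma 5 (Cost of evictions).** *The expected sum of $c_n$ over all evictions is at most $486\,\mathbb E[Q]$.*

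*Proof.* The aging process does not depend on the shuffles, on $\theta$, on the $\xi_a$, or on which objects are resident. Condition on its entire history. At any given step, the order of $O_a$ is then uniform and independent of the quotas. Give an eviction from class $a$ the weight $2^{j_a}$.

Evictions in Line 5 have total weight at most $Q$, by the definition of the charge.

For Line 6, consider $\Psi_a=(q_a-g_a)^+$. It is zero initially and after each restart, and each eviction from class $a$ in Line 6 lowers it by one. It can increase in only two ways.

*The quota increases.* Each step of the aging process changes at most one mass. A mass increases only at a tick, and its increase multiplied by $2^{j_a}$ is at most the charge. The total weighted variation of the masses is therefore at most $2Q$. By item 3 of Theorem 1, the expected weighted variation of the quotas is at most $236Q$.

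*Line 3 removes a ghost while $g_a\le q_a$.* In this case $r_t$ is among the first $q_a$ objects of $O_a$. By item 2 of Theorem 1 and (1), this has probability
$$\mathbb E[q_a]/|O_a|\le6x_a\mathbf 1\{e_a>0\}.$$
Consider the nonnegative quantity $\sum_a2^{j_a}x_a|O_a|\mathbf 1\{e_a>0\}$. It starts at zero, and its total increase is at most $Q$. Each removal of an old object lowers it by $2^{j_a}x_a\mathbf 1\{e_a>0\}$. Hence the expected weight of these events is at most $6Q$.

The expected weight of all evictions is at most $243Q$. Since $c_n<2^{j_a+1}$, the lemma follows. □

### 4.3. Constant-time implementation

The implementation never computes all the quotas. It relies on the following lemma, proved in Appendix B.

**Lemma 6 (Operations on classes).** *With $O(B^3)$ words and $O(B^3)$ expected setup time, each of the following takes constant expected time:*

1. *recording a change to one class;*
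2. *computing $M(d)$;*
3. *finding the class whose interval contains a given point in Definition 3;*
4. *computing $\hat\Lambda$ and drawing a class with probability $\lambda_a/\Lambda$;*
5. *finding the first class to fire at $d$, when $M(d)\ge1$ and both $d$ and the masses are independent of the $\xi_a$.*

*Proof of Theorem 2.*

*Feasibility.* Line 5 terminates by Lemma 1, and Line 6 restores feasibility by Lemma 4. Under mandatory admission, $r_t$ is unlisted during both loops, so it remains resident.

*Cost.* Let $W$ be the sum of $c_{r_t}$ over all fetches. Every fetched object is later evicted or belongs to $S_{T+1}$.

The expected cost of the objects in $S_{T+1}$ is at most OPT. To see this, fix an object $n$. If the comparator ever writes $n$, it pays $c_n$. Otherwise, either $n$ is never requested, or admission is optional and the comparator pays $\sum_{t:r_t=n}m_t$. In the latter case, qMark ever fetches $n$ with probability at most $\sum_{t:r_t=n}m_t/c_n$.

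Lemmas 3 and 5 now give $\mathbb E[W]=O(L+H)\cdot\mathrm{OPT}$. The write cost of qMark is at most $W$. With optional admission, the expected miss cost equals $\mathbb E[W]$, because the coin in Line 1 is independent of $S_t$. Hence
$$\operatorname{cost}(\mathrm{qMark})\le2\,\mathbb E[W]=O(\log k)\cdot\mathrm{OPT}.$$

*Time.* Keep the tracked objects in a hash table and in doubly linked lists, with a pointer to the first resident object of each $O_a$. When a class changes, update $D$, $V$, $F_i$ and the ghost counts in constant time. Also maintain lists of the classes that satisfy (b) and of the indices that satisfy (c) in Lemma 4.

Shuffles and expirations take time $O(n_0)$ per phase, hence $O(T)$ in total. By Lemmas 1 and 6, the remaining work for ticks and coverage tests takes expected time $O(T)$.

There are at most $T$ evictions. In case (b), a victim class is at hand. In case (c), we try uniformly random points, which takes at most two trials in expectation.

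Case (a) is used at most once per round. Whether it is used depends on the $\xi_a$, but $d$ and the masses do not. We therefore bound its time by running the search in every round that ends Line 5 with $D>0$ and $M(d)\ge1$. By Lemma 6, this takes expected time $O(T)$.

*Memory.* During a phase, $q_a\le\max\{1,n_0/H\}$, and so $g_a\le\max\{1,n_0/H\}$. The $n_0$ initial objects of a phase remain tracked until it ends. At most $k$ objects are resident at the end of a round. The total number $g$ of ghosts therefore satisfies $g\le B^2+(k+g)/H$, which gives $g\le2B^2+2k/H$. □

## 5. Competitive Ratio and Regret Together

We now assume optional admission. Let $\omega$ be a known upper bound on $c_n/s_n$, so that $w_t\le\omega$, and let $s_{\max}=\max_ns_n$. Assume that $T<2^B$ and that $\omega,\varepsilon,\eta$ are rationals of $O(B)$ bits.

The hybrid policy simulates qMark and qOGD, and follows whichever has the lower cost so far after a random perturbation [15].

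**Theorem 3 (Hybrid policy).** *Under these assumptions, let $\varepsilon,\eta>0$ satisfy $\eta\omega\le\varepsilon$. There is a fractional policy $\mathcal H$, with states in $\mathcal Y$ and expected running time $O(T+B^3)$, such that on every fixed request sequence:*

1. *$\operatorname{cost}(\mathcal H)\le O(\log k)\cdot\mathrm{OPT}+O(\omega C)$.*
2. *For every sequence $\boldsymbol z_1,\dots,\boldsymbol z_T\in\mathcal Y$,*
$$\operatorname{cost}(\mathcal H)-\sum_tw_t(s_{r_t}-z_{t,r_t})\le\mathcal R(\boldsymbol z)+2\omega\eta\sum_tw_t+O\big(\omega\sqrt{s_{\max}CT}\big).$$

*An integral policy has the same bounds and satisfies the capacity constraint in expectation.*

The proof is in Appendix C. The left side of item 2 includes the policy's own write cost.

**Corollary 1 (Static regret).** *With $\varepsilon=\Theta(\sqrt{s_{\max}C/T})$ and $\eta=\varepsilon/\omega$, the hybrid policy is $O(\log k)$-competitive and has static regret $O(\omega\sqrt{s_{\max}CT})$, write costs included.*

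*Proof.* For a fixed comparator, the second term of $\mathcal R$ vanishes and $\|\boldsymbol z\|^2\le s_{\max}C$. Since $w_t\le\omega$, the first two terms on the right of item 2 total $O(\omega s_{\max}C/\varepsilon+\omega\varepsilon T)$. Substituting $\varepsilon$ gives the bound. □

For unit sizes and costs, the regret is $O(\sqrt{CT})$, which is optimal when $C<N/2$ [19]. In general it has the order of the static bound in [20] whenever $\omega=O(\max_tw_t)$.

## 6. Discussion and Future Work

### 6.1. Varying capacity

Theorem 2 extends to capacities $C_t\le C$ that are announced with each request and bind the comparator as well. Mandatory admission then requires $s_{r_t}\le C_t$. It suffices to use $C_t$ in the definition of $D$ and in Line 6, and to run Lines 5–6 in ignored rounds too. Lemma 2 only needs the tracked volume to be at most $C+D$, and the other proofs are unchanged.

### 6.2. Constants and worst-case time

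We have not optimized constants. At realistic cache sizes, the proved bound on the ratio need not be smaller than $k$. The time bound is expected and amortized, and it uses word-level parallelism. We do not know whether a request can be served in worst-case time proportional to one plus the number of objects it evicts.

### 6.3. Limits of the hybrid policy

The integral hybrid meets the capacity only in expectation while it follows qOGD. It also inherits qOGD's memory use and its need for a step size. Its writes are accounted for in the total cost, but they need not be sublinear in $T$. For uniform objects, the slower policy of [11] has a better constant in its ratio and bounds the regret on every interval.

## 7. Conclusion

Caching with arbitrary sizes and costs admits the optimal competitive ratio $O(\log k)$ in constant expected amortized time, under a hard capacity constraint. Shared counters that skip unimportant values make aging fast, and stable quotas remove the need to maintain a distribution over caches. Combined with qOGD, and under its feasibility model, this gives a single constant-time policy that is both competitive and no-regret.

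## Appendix A. Properties of the Quotas

*Proof of Theorem 1.*

**Coverage.** The listed points lie in $[0,F_i)$ and are one unit apart, while every interval is shorter than $1$. If $M(d)\ge1$, scan the classes with $i_a\ge d$ in the order $\prec$. The class at which the running sum of the $\nu_a$ first reaches $1$ has $0<u_a(d)\le\nu_a$, so it fires.

**Bounded marginals.** Fix a class $a$. For $d\le i_a$, let $E_d$ be the event that no class $b\prec a$ fires at $d$.

We have $\Pr(\xi_b>v)=(1-v)^3$ for $v\in[0,1]$. Hence a class $b$ with $i_b\ge d$ and $u_b(d)>0$ fails to fire with probability
$$\left(\frac{(u_b(d)-\nu_b)^+}{u_b(d)}\right)^3.$$
These probabilities telescope, which gives
$$\Pr(E_d)=u_a(d)^3.\tag{A.1}$$

Each $u_b(d)$ is nondecreasing in $d$. A class that fires at $d+1$ therefore fires at $d$, and $E_d\subseteq E_{d+1}$. Define
$$U=\min\{u_a(d):d\le i_a,\ E_d\text{ occurs}\},\qquad\min\emptyset=\infty .$$
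The variable $U$ is positive and depends on neither $\xi_a$ nor $\nu_a$. Moreover,
$$J_a=1\iff\xi_a\le\nu_a/U.\tag{A.2}$$

For $y>0$, let $d(y)$ be the largest $d\le i_a$ with $u_a(d)\le y$. By nesting, $\{U\le y\}=E_{d(y)}$, and this event is empty if no such $d$ exists. By (A.1), $\Pr(U\le y)\le\min\{y,1\}^3$. Therefore
$$\mathbb E\frac1U=\int_0^\infty\frac{\Pr(U\le y)}{y^2}\,dy\le\frac32,\qquad \mathbb E\frac1{U^2}=\int_0^\infty\frac{2\Pr(U\le y)}{y^3}\,dy\le3.\tag{A.3}$$

The density of $\xi_a$ is at most $3$, so (A.2) and (A.3) give $\mathbb E[J_a]\le\frac92\nu_a$. If $\mu_a<1$, then $\mathbb E[I_a]=\mu_a$ and $q_a\le I_a+J_a$. If $\mu_a\ge1$, then $q_a=\mu_a$. This proves item 2.

**Stability.** By symmetry, assume that $\delta=\mu_b'-\mu_b>0$. Masses are zero or powers of two, so $\mu_b\le\delta$ and $\mu_b'\le2\delta$. We bound the changes of the three terms of the quota separately.

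*Integer parts.* Only $\lfloor\mu_b\rfloor$ changes, and by at most $2\delta$.

*Systematic rule.* Treat classes of mass at least $1$ as having length zero. The length of $b$ changes by at most $\delta$, so $I_b$ changes with probability at most $\delta$. Each later interval shifts by at most $\delta$, so its indicator changes with probability at most $2\delta$. The later classes have distinct cost indices below $j_b$. The expected weighted change is at most $3\delta\,2^{j_b}$.

*Sequential rule.* The value $\nu_b$ increases by at most $\delta$. Classes before $b$ are unaffected. By (A.2) and (A.3), $J_b$ changes with probability at most $\frac92\delta$.

Now fix $a\succ b$, and use primes for the second mass vector. Raising a mass preserves every firing, so $E'_d\subseteq E_d$. Also $0\le u_a(d)-u_a'(d)\le\delta$. Introduce the intermediate variable
$$U''=\min\{u_a(d):d\le i_a,\ E'_d\text{ occurs}\}.$$
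It satisfies $U\le U''$ and $U'\le U''\le U'+\delta$.

Since $\{U''\le y\}=E'_{d(y)}$, equation (A.1) gives
$$\Pr(U\le y)-\Pr(U''\le y)=u_a(d(y))^3-u'_a(d(y))^3\le3\delta\min\{y,1\}^2 .$$
Both probabilities are zero if $d(y)$ does not exist. Integrating against $y^{-2}$ yields $\mathbb E[1/U-1/U'']\le6\delta$. By (A.3),
$$\mathbb E[1/U'-1/U'']\le\delta\,\mathbb E[1/U'^2]\le3\delta .$$
Thus $\mathbb E|1/U-1/U'|\le9\delta$. By (A.2) and the density bound,
$$\Pr(J_a\ne J_a')\le27\,\delta\,\nu_a.\tag{A.4}$$

Suppose that the predecessors of $a$ with the same cost index have $\nu$-values summing to at least $1$. They all have a larger size index than $a$. Then $u_a(d)=u'_a(d)=0$ for all $d\le i_a$, and $J_a=J'_a=0$.

For each cost index, the remaining classes have $\nu$-values summing to at most $2$. Summing (A.4), the expected weighted change of the $J_a$ is at most
$$\tfrac92\delta\,2^{j_b}+54\,\delta\sum_{j\le j_b}2^j\le113\,\delta\,2^{j_b}.$$

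The three contributions add up to $118\,\delta\,2^{j_b}$. □

## Appendix B. Constant-Time Operations on Classes

We first give a three-dimensional version of a standard word-packing construction [14, 22]. A *box* is a product of index intervals.

**Lemma 7 (Box sums).** *Consider an array with three axes of length $O(B)$ and nonnegative integer entries bounded by $B^{O(1)}$, initially zero. With $O(B^3)$ space and setup time, one can do the following in constant time:*

- *change an entry;*
- *compute the sum over a box;*
- *given a box, an axis and a threshold, find the first coordinate along that axis at which the running sum over the box reaches the threshold.*

*Proof.* Write coordinates in base $\beta=\lceil B^{1/4}\rceil$, using $O(1)$ digits. For each triple $(p_1,p_2,p_3)$ of proper digit prefixes, keep a $\beta\times\beta\times\beta$ table. Its entry $(z_1,z_2,z_3)$ is the sum of the cells whose $\ell$-th coordinate begins with $p_\ell$ followed by a digit less than $z_\ell$, for $\ell=1,2,3$. A table has $O(B^{3/4}\log B)$ bits, so it fits in $O(1)$ words. There are $O(B^3)$ tables.

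An update affects $O(1)$ tables. In each, it adds or subtracts a multiple of one of $\beta^3$ precomputed masks.

To sum the cells lying below a given point in all three coordinates, group them by the first digit at which each coordinate differs from that of the point. This uses $O(1)$ table entries. Box sums follow by inclusion–exclusion.

For a search, first add to the threshold the sum that precedes the box along the chosen axis. Then determine the answer one digit at a time. Given the earlier digits, the running sums for the $\beta$ choices of the next digit equal a common offset plus a signed sum of $O(1)$ table rows.

Keep one copy of each table per axis, so that these rows are contiguous. With a guard bit in each field, one subtraction compares all $\beta$ sums with the threshold. The sums are monotone, so a most-significant-bit operation gives the digit. □

*Proof of Lemma 6.* We use a constant number of arrays from Lemma 7. A change to one class alters $O(1)$ entries, which proves item 1.

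**Items 2 and 3.** Store $G\nu_a$ at $(i_a,j_a)$ in one array, and $G\mu_a\mathbf 1\{\mu_a<1\}$ in another. Item 2 is a box sum in the first, and item 3 is a search in the second.

**Item 4.** Put $z_a=j_a+\mathbf 1\{e_a=L\}\log H$. A large class has $\lambda_a=2^{-z_a}$, and any other class has $\lambda_a=2^{-d}2^{-(z_a-i_a)}$.

Use two arrays, each indexed by $i_a$, an exponent $z$, and the bit $\mathbf 1\{e_a=L\}$. The exponent is $z_a$ in the first array and $z_a-i_a+B$ in the second. Each cell corresponds to at most one class.

Cut the exponent axis into blocks of length $\gamma=\log G$. For a nonempty class, store $2^{\gamma-(z\bmod\gamma)}$. Within a block, these entries are proportional to $2^{-z}$.

Restrict the first array to $i\ge d$ and the second to $i<d$. In each, search for the smallest occupied exponent. This gives $\lambda_{\max}=\max_a\lambda_a$. Call the classes in the block of that exponent and in the next block *near*. Every other nonempty class has $\lambda_a\le\lambda_{\max}/G$.

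The near classes occupy at most four boxes. Box sums give their total weight $\Lambda_0$ exactly. To sample a near class in proportion to its weight, choose a box and then make one search along each axis.

Set $\hat\Lambda=\Lambda_0+\lambda_{\max}$. There are at most $G$ classes, so $\Lambda\le\hat\Lambda\le2\Lambda$. Repeat the following trial until it returns a class.

- With probability $\Lambda_0/\hat\Lambda$, return a near class sampled by weight.
- Otherwise, pick a class uniformly, after padding the number of classes to $G$. If it is nonempty and not near, return it with probability $G\lambda_a/\lambda_{\max}$.

Each trial returns class $a$ with probability $\lambda_a/\hat\Lambda$, so it succeeds with probability at least $1/2$. After a common scaling, all numbers involved have $O(B)$ bits.

**Item 5.** Consider only the classes with $i_a\ge d$, in the order $\prec$. Maintain a pointer such that no class before it fires at $d$. Let $u>0$ be the value $u_a(d)$ at the pointer, and let $h$ be the power of two in $(u/4,u/2]$.

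The *window* runs from the pointer through the first class at which the $\nu$-values accumulated from the pointer reach $u/2$. It exists because $M(d)\ge1$. Every class in the window has $u/2<u_a(d)\le u$. It can therefore fire only if $\nu_a/\xi_a\ge h$, in which case we call it a *candidate*.

One iteration finds the first candidate in the window. If that class fires, we return it. Otherwise we move the pointer past it, or past the window if there is no candidate. No firing class is skipped. The value $u$ stays positive, because a class that would bring it to zero fires.

The new pointer depends only on the $\xi_a$ of classes before it, so the remaining variables keep their original distribution. By the telescoping in (A.1), some class in the window fires with probability at least $7/8$. A candidate exists with at least this probability.

Given that $a$ is the first candidate, $\xi_a$ is conditioned only on $\xi_a\le\nu_a/h$. The class fires if $\xi_a\le\nu_a/(4h)$. The distribution function of $\xi_a$ is concave on $[0,\infty)$ and vanishes at zero, so this has conditional probability at least $1/4$. Each iteration thus succeeds with probability at least $7/32$.

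To implement an iteration, note that an interval of $\prec$ restricted to $i\ge d$ is a union of at most three boxes. The first class at which a running sum reaches a threshold is found by searching along $j$ and then along $i$. This locates the end of the window.

Candidates are found in the same way in a further array. For each class with $\nu_a>0$, it stores a $1$ at $(i_a,j_a,\lfloor\log(\nu_a/\xi_a)\rfloor)$. Since $1/(2G)\le h\le1/2$, the last coordinate can be clipped to $[-\log G-2,\,0]$.

Finally, no real arithmetic is needed. Every test compares $2G/\xi_a$ with an integer at most $2G^2$. It suffices to store $\min\{\lfloor2G/\xi_a\rfloor,2G^2\}$. We generate this value exactly at setup by drawing binary digits of $\xi_a$ until it is determined, which takes $O(\log G)$ digits per class in expectation. □

## Appendix C. Analysis of the Hybrid Policy

*Proof of Theorem 3.* Let $\Gamma=\lceil\omega C\rceil\le2\omega C$. Writing any state of $\mathcal Y$ costs at most $\Gamma$. Both qMark and qOGD increase only the requested component, so each pays at most $2c_{r_t}\le2\Gamma$ in round $t$.

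**Following a policy.** Whenever $\mathcal H$ changes the policy it follows, it empties its cache. In each round, it copies the followed policy's new amount of $r_t$. It lowers any other component that exceeds the amount held by that policy. Its state $\boldsymbol y'$ thus satisfies $\boldsymbol y'\le\boldsymbol y$, where $\boldsymbol y$ is the followed state, and is feasible.

The gap $\sum_n(c_n/s_n)(y_n-y'_n)$ is at most $\Gamma$ after a change, and does not increase until the next change. A request closes the gap of $r_t$, and costs $\mathcal H$ at most twice that gap more than it costs the followed policy. Each change therefore adds at most $2\Gamma$ to the cost.

The time spent emptying the cache is charged to the requests that created its entries. Since $\eta w_t/\varepsilon\le1$, Theorem 2 and Proposition 1 give the time bound.

**Choosing the policy.** Round the cost of each simulated policy in each round to an adjacent integer, independently and without bias. Let $K^1$ and $K^2$ be the cumulative rounded costs, and let $K=\min\{K^1,K^2\}$. The choice for a round depends only on earlier rounds, so the rounding does not affect the expected cost of the followed policy.

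Epoch $\ell=0,1,\dots$ ends after the first of its rounds at which $K\ge4^\ell\Gamma$. By induction, $K\le(4^\ell+2)\Gamma$ throughout epoch $\ell$. At the start of the epoch, draw an integer $\tau$ uniformly from $[-2^\ell\Gamma,2^\ell\Gamma)$. Follow the first policy whenever $K^1-K^2\le\tau$, and the second otherwise.

Condition on the rounded costs, and clip $K^1-K^2$ to $[-2^\ell\Gamma,2^\ell\Gamma]$. During the epoch, the upward moves of the clipped value total at most $K^1$, and its downward moves total at most $K^2$. These totals differ by at most $2^{\ell+1}\Gamma$. The total variation is therefore at most $2(4^\ell+2)\Gamma+2^{\ell+1}\Gamma$. Dividing by the $2^{\ell+1}\Gamma$ possible values of $\tau$, the expected number of changes in the epoch is at most $2^\ell+3$.

In a round that triggers no change, the followed policy's rounded cost equals the increase of $\min\{K^1,K^2+\tau\}$. In any other round, it exceeds this increase by at most $2\Gamma$. This minimum is always within $2^\ell\Gamma$ of $K$.

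We add $2\Gamma$ for each change, including a possible one at the start of the epoch. The expected cost of epoch $\ell$ then exceeds the increase of $K$ by $O(2^\ell\Gamma)$. Epoch $\ell\ge1$ is reached only if $K\ge4^{\ell-1}\Gamma$. Summing over epochs and applying Jensen's inequality gives
$$\operatorname{cost}(\mathcal H)\le K^*+O\big(\sqrt{\Gamma K^*}+\Gamma\big),\qquad K^*=\min\{\operatorname{cost}(\mathrm{qMark}),\operatorname{cost}(\mathrm{qOGD})\}.\tag{C.1}$$

**The two bounds.** The right side of (C.1) is $O(K^*+\Gamma)$, so Theorem 2 gives item 1.

For item 2, suppose first that $s_{\max}T\ge C$. Since $K^*\le2\omega s_{\max}T$, the error term in (C.1) is $O(\omega\sqrt{s_{\max}CT})$. Proposition 1 bounds the regret of qOGD by $\mathcal R(\boldsymbol z)$ and its write cost by $2\omega\eta\sum_tw_t$, which gives the claim. If $s_{\max}T<C$, then directly
$$\operatorname{cost}(\mathcal H)\le2\omega s_{\max}T\le2\omega\sqrt{s_{\max}CT}.$$

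**Integral version.** Use Poisson rounding with permanent thresholds [9, 20]. Give each object a uniform threshold $v_n\in[0,1)$, generated lazily and independently of $\mathcal H$. Store $n$ exactly when $v_n<y'_n/s_n$.

Given the fractional states, object $n$ is stored with probability $y'_{t,n}/s_n$, and is inserted with probability $(y'_{t+1,n}-y'_{t,n})^+/s_n$. The expected miss cost, write cost and occupancy are therefore unchanged. Only components that change need to be examined, so the time bound is preserved. □
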